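\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{Two-Stack Retrieval Sequencing with Side Access:\\
A Short Proof and a Cubic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot in a side-access storage system reaches a requested bin through a
tunnel that is opened by lifting other bins. We consider $n$ requested
bins, retrieved one per cycle, and look for an order that lifts as few
bins as possible. G\"ul (2026) solved the case of two stacks in $O(n^6)$
time by proving that a recurrence over intervals of requested bins is
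exact. We give a short, self-contained proof of this theorem and improve
the bound to $O(n^3)$. Two local rules show that, with two stacks, every
optimal order interleaves three sequences that can be read off the input.
The problem is then a shortest path problem in a three-dimensional grid.
The first rule holds for any number of stacks. On its own, it implies both
the within-stack laminarity of optimal orders and the exactness of the
two-stack recurrence.
\end{abstract}

\section{Introduction}\label{sec:intro}

A compact storage system saves floor space by keeping its bins in stacks
with no aisles between them. In the side-access design of
\citet{fauve2023}, an aisle is opened only when it is needed. To reach a
requested bin, called a target, the system lifts the bins in the way, and
a robot drives in horizontally over the bins that stay in place. Each
lifted bin costs one unit of energy.

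We study the problem of ordering a given list of $n$ targets, one per
cycle, so that the total energy is minimal. The order matters because a
retrieval shortens a stack and lowers every bin above the retrieved one.
The first effect can put other targets out of reach, and the second can
bring them within reach.

\paragraph{Previous work.}
\citet{fliedner2025} allow a cycle to retrieve several targets. They prove
that this batched problem is strongly NP-complete and give an integer
program, a dynamic program with dominance rules, and a greedy heuristic.
In other stacking models, such as the Block Retrieval Problem
\citep{demelo2018}, blocking items are relocated rather than lifted.

The work closest to ours is that of \citet{gul2026}, who treats one target
per cycle and proves that optimal orders are laminar within each stack.
The main theorem of that paper, Theorem~3, states that for two stacks an
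interval recurrence is exact on every subproblem, and hence that the
problem can be solved in $O(n^6)$ time. Its proof combines a pairwise
penalty identity, a reduction to a scheduling problem M2, a decomposition
with modified caps, and an iterated promotion swap. We are not aware of
another proof.

\paragraph{Our Contribution.}
We prove this theorem in full, with $O(n^3)$ in place of $O(n^6)$, from two
rules that every optimal order obeys.
\begin{enumerate}
\item For any number of stacks, each cycle takes the highest accessible
target of the stack it serves (Lemma~\ref{lem:highest}).
\item For two stacks, a target that the robot can reach by driving over
the top of stack~1 is taken at once (Lemma~\ref{lem:ceiling}).
\end{enumerate}
With two stacks, these rules leave at most three candidates for each
cycle, and three counters describe the configuration. This gives the cubic
algorithm (Theorem~\ref{thm:cubic}) without penalties, a reduction, or a
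recursive decomposition. The first rule also gives laminarity in a few
lines, and with it the exactness of the recurrence
(Theorem~\ref{thm:recurrence}).

Our proofs use no earlier results, but they borrow several ideas. A
preference for high targets appears in the greedy heuristic that
\citet{gul2026} adapts from \citet{fliedner2025}. The exchange in
Lemma~\ref{lem:highest}, like the promotion swap, interchanges two targets
of one stack. We choose two that are neighbors among the remaining
targets, which removes the need to track inversion sets. The problem M2,
the recurrence, and the split at the top target in
Section~\ref{sec:recurrence} are due to \citet{gul2026}.

Section~\ref{sec:model} states the problem, and Section~\ref{sec:within}
proves the first rule and laminarity. Section~\ref{sec:two} treats two
stacks. Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem Statement and the Energy of a Cycle}\label{sec:model}

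We use the model of \citet{gul2026}. The stacks are numbered $1,\dots,m$,
starting at the side where the robot enters. Stack $t$ starts with $n(t)$
bins, and a bin with $g$ bins beneath it has \emph{height} $g$. The input
consists of the numbers $n(t)$ and the positions of the $n$ targets.
Running times count arithmetic operations and comparisons.

At any moment between cycles, let $N_t$ be the current number of bins in
stack $t$. The \emph{ceiling} of stack $s$ is $\min_{t<s}N_t$, which is
$+\infty$ for $s=1$. A target is \emph{accessible} if its current height
is at most the ceiling of its stack. Since bins only leave the system,
ceilings never increase.

A cycle that retrieves an accessible target at height $g$ in stack $s$
lifts $N_t-g$ bins in each stack $t<s$ and the $N_s-g-1$ bins above the
target. Its energy is therefore
\begin{equation}\label{eq:energy}
\sum_{t\le s}N_t\;-\;s\,g\;-\;1 .
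\end{equation}
After the cycle, the bins that were above the target are one level lower,
and all other heights are as before. An order of the targets is
\emph{feasible} if each target is accessible when its turn comes. It is
\emph{optimal} if it has the least total energy among feasible orders.

\section{Within-Stack Structure of Optima}\label{sec:within}

In this section, the number of stacks is arbitrary. Interchanging two
targets of the same stack in an order leaves the numbers $N_t$ unchanged
in every cycle. By~\eqref{eq:energy}, we then only have to compare the
heights at which targets are retrieved.

\begin{lemma}[Highest accessible target]\label{lem:highest}
In an optimal order, every cycle retrieves the highest accessible target
of the stack it serves. In particular, the targets of stack~1 are
retrieved from top to bottom.
\end{lemma}

\begin{proof}
Suppose that $y$ is retrieved from stack $s$ while a higher target of that
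stack is accessible. Let $x$ be the lowest remaining target above $y$.
Then $x$ is accessible as well. Let $g_x>g_y$ be their heights at this
moment, and interchange $x$ and $y$ in the order.

Every other remaining target of stack $s$ lies above both or below both,
so it is retrieved at the same height as before. Thus only two cycles
change. If $r$ targets below $y$ are retrieved between these two cycles,
their retrieval heights change as follows:
\[
(g_y,\;g_x-1-r)\quad\longrightarrow\quad(g_x,\;g_y-r).
\]
The first new cycle is feasible because $x$ is accessible, and the second
because $g_y-r\le g_x-1-r$. The sum of the two heights has grown by one,
so the energy has fallen by $s$, a contradiction.
\end{proof}

Number the targets of a stack from top to bottom. \citet{gul2026} calls an
order of these targets a \emph{laminar-delay order} if, for every $x$, the
lower targets that precede $x$ form an interval $[x{+}1..d]$ with
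$d\ge x$. Here $d=x$ gives the empty interval. These are the permutations
avoiding the pattern $312$, familiar from
\citet[Section~2.2.1]{knuth1968}.

\begin{corollary}[Laminarity]\label{cor:laminar}
An optimal order induces a laminar-delay order on every stack.
\end{corollary}

\begin{proof}
Otherwise, some stack has a target $x$ and a lower target $y$ such that
$x$ precedes $y$, while some target below $y$ precedes $x$. Let $z$ be the
last target below $y$ that precedes $x$, and let $x$ be retrieved at
height $g$. At the start of the cycle of $x$, target $y$ has height at
most $g-1$. At the start of the cycle of $z$, it was exactly one level
higher, and so had height at most $g$. The ceiling was then at least $g$,
because ceilings never increase. Hence $y$ was accessible when $z$ was
retrieved, contrary to Lemma~\ref{lem:highest}.
\end{proof}

\section{Two Stacks: Three Chains and a Polynomial-Time Algorithm}
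\label{sec:two}

Let $m=2$. We prove the second rule (Section~\ref{sec:ceiling}), derive the
cubic algorithm (Section~\ref{sec:chains}), and show that the interval
recurrence is exact (Section~\ref{sec:recurrence}). The last part does not
depend on the first two.

\subsection{Targets at the Ceiling}\label{sec:ceiling}

The \emph{excess} of a stack-2 target is its current height minus $N_1$.
The target is accessible exactly when its excess is at most $0$. A
retrieval from stack~1 raises the excess by one, a retrieval from below
the target lowers it by one, and a retrieval from above leaves it
unchanged. A target of excess $0$ is retrieved without lifting anything in
stack~1, and nothing is gained by postponing it.

\begin{lemma}[Immediate retrieval]\label{lem:ceiling}
In an optimal order for two stacks, a stack-2 target of excess $0$ is
retrieved in the next cycle.
\end{lemma}

\begin{proof}
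Suppose this fails for $x$, and let $\tau$ be the last moment at which $x$
has excess $0$ and is not retrieved next. At $\tau$, the highest
accessible target of stack~2 is $x$. By Lemma~\ref{lem:highest}, the next
cycle therefore serves stack~1, and the excess of $x$ becomes $1$. The
excess must return to $0$ before $x$ can be retrieved, and by the choice
of $\tau$, target $x$ is retrieved as soon as it does. Until then, $x$ and
the targets above it are inaccessible. So the cycles between $\tau$ and
the cycle of $x$ retrieve $k\ge1$ targets from stack~1 and $k$ targets
from below $x$, and nothing else.

Move the cycle of $x$ forward to $\tau$. The $2k$ cycles that it passes
keep their retrieval heights and their values of $N_1$, so the order stays
feasible. In both orders, the cycle of $x$ lifts just the bins above $x$,
and these are the same bins. The $k$ stack-2 cycles that were passed no
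longer lift $x$, and no other cycle changes its energy. The total energy
falls by $k$, a contradiction.
\end{proof}

\subsection{The Three Chains and the Dynamic Program}\label{sec:chains}

Call a stack-2 target \emph{low} if its initial height is at most $n(1)$,
and \emph{high} otherwise.

\begin{proposition}[Three chains]\label{prop:chains}
Every optimal order for two stacks is an interleaving of three chains: the
stack-1 targets from top to bottom, the low targets from top to bottom,
and the high targets from bottom to top.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:highest} gives the first chain. An excess changes by at
most one per cycle, and by Lemma~\ref{lem:ceiling} a target leaves as soon
as its excess is $0$. A low target thus stays accessible until it is
retrieved, so Lemma~\ref{lem:highest} gives the second chain. A high
target stays inaccessible until its own cycle begins, so no target above
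it can precede it. This gives the third chain.
\end{proof}

It remains to find the best interleaving.

\begin{theorem}[Two stacks in cubic time]\label{thm:cubic}
For two stacks and one target per cycle, one can find an optimal order, or
decide that no feasible order exists, in $O(n^3)$ time.
\end{theorem}

\begin{proof}
Let the initial heights along the three chains be
$\alpha_1>\dots>\alpha_{m_1}$, $\beta_1>\dots>\beta_{p}$, and
$\gamma_1<\dots<\gamma_{p'}$. Let $(v,a,b)$ denote the state in which the
first $v$, $a$, and $b$ targets of these chains have been retrieved. In
this state, $N_1=n(1)-v$ and $N_2=n(2)-a-b$. The next targets of the first
two chains are still at their initial heights, and the next high target
has dropped by $a+b$ levels. Put $e(g)=N_1+N_2-2g-1$ if $g\le N_1$, and
$e(g)=+\infty$ otherwise. By~\eqref{eq:energy}, the least energy
$G(v,a,b)$ of a feasible completion along the chains satisfies
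$G(m_1,p,p')=0$ and, in every other state,
\[
G(v,a,b)=\min
\begin{cases}
N_1-\alpha_{v+1}-1+G(v+1,a,b) & \text{if } v<m_1,\\
e(\beta_{a+1})+G(v,a+1,b) & \text{if } a<p,\\
e(\gamma_{b+1}-a-b)+G(v,a,b+1) & \text{if } b<p'.
\end{cases}
\]
By Proposition~\ref{prop:chains}, $G(0,0,0)$ is the optimal energy, or
$+\infty$ if there is no feasible order. There are
$(m_1+1)(p+1)(p'+1)=O(n^3)$ states, and each takes constant time.
Following the minimizing choices from $(0,0,0)$ yields an optimal order.
\end{proof}

\subsection{The Interval Recurrence}\label{sec:recurrence}

The theorem of \citet{gul2026} also contains an identity for the
subproblems of M2, which we now state. Fix integers $m_1\ge0$ and
$c_1<\dots<c_q$. For a two-stack instance, $m_1$ is the number of stack-1
targets, and the \emph{cap} $c_x$ is $n(1)$ minus the initial height of
the $x$th stack-2 target from the top.

Let $I=[j..k]\subseteq[1..q]$ be an interval, and let $[\lo,\hi]$ be a
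\emph{window} of integers with $0\le\lo\le\hi\le m_1$. A \emph{solution}
on $(I,[\lo,\hi])$ consists of an order $\sigma$ of $I$ and integers
$v_x$, nondecreasing along $\sigma$, such that
\[
\lo\le v_x\le\min(\hi,\,c_x+r_x)\qquad\text{for all }x\in I,
\]
where $r_x$ counts the elements $y>x$ of $I$ that precede $x$. Its cost is
$\sum_{x\in I}(m_1-v_x+2r_x)$. Let $\OPT(I,[\lo,\hi])$ be the least cost
of a solution, with $\min\emptyset=+\infty$. Define $f(j,k,\lo,\hi)=0$ for
$j>k$, and otherwise
\begin{equation}\label{eq:recurrence}
f(j,k,\lo,\hi)=
\min_{\substack{j\le d\le k\\ \lo\le v\le\min(\hi,\,c_j+d-j)}}
\bigl[f(j{+}1,d,\lo,v)+(m_1-v)+2(d-j)+f(d{+}1,k,v,\hi)\bigr].
\end{equation}
This is recurrence~(7) of \citet{gul2026}, where the cases $d=j$ and $d>j$
are written separately.

No further exchange argument is needed, because each subproblem is itself
a storage instance.

\begin{lemma}[Subproblems as storage instances]\label{lem:window}
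For every nonempty interval $I$ and every window, there is a two-stack
instance whose stack-2 targets, from top to bottom, are the elements of
$I$, and which has the following property. Its feasible orders that
retrieve stack~1 from top to bottom correspond bijectively to the
solutions on $(I,[\lo,\hi])$. Under this correspondence, $\sigma$ is the
order induced on stack~2, and energy and cost differ by a constant.
\end{lemma}

Appendix~\ref{app:window} contains the short calculation.

\begin{theorem}[Exactness of the recurrence]\label{thm:recurrence}
For every interval $I=[j..k]$ and every window $[\lo,\hi]$, the order of
every optimal solution is a laminar-delay order, and
\[
\OPT(I,[\lo,\hi])=f(j,k,\lo,\hi).
\]
\end{theorem}

\begin{proof}
Both claims are trivial if $I$ is empty. Otherwise, consider the instance
of Lemma~\ref{lem:window}. By Lemma~\ref{lem:highest}, its optimal orders
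retrieve stack~1 from top to bottom, so they correspond exactly to the
optimal solutions. Corollary~\ref{cor:laminar} gives the first claim.

We may therefore minimize over the solutions in which the elements
preceding $j$ form an interval $[j{+}1..d]$ with $j\le d\le k$. Fix $d$
and $v=v_j$. Then $r_j=d-j$, so the constraint on $j$ reads
$\lo\le v\le\min(\hi,c_j+d-j)$. For $x\ne j$, every $y>x$ that precedes
$x$ lies on the same side of $j$ in $\sigma$ as $x$ does. Hence the
solutions with these values of $d$ and $v$ are exactly the concatenations
of a solution on $([j{+}1..d],[\lo,v])$, the element $j$, and a solution
on $([d{+}1..k],[v,\hi])$. The cost of such a concatenation is the sum of
the costs of the two parts and $(m_1-v)+2(d-j)$. Thus $\OPT$
satisfies~\eqref{eq:recurrence}, and the identity follows by induction on
$|I|$.
\end{proof}

In particular, $f$ is also the least cost of a solution with a
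laminar-delay order, which is how \citet{gul2026} introduces it.
Theorems~\ref{thm:cubic} and~\ref{thm:recurrence} together contain both
assertions of Theorem~3 of that paper.

\section{Conclusion}\label{sec:conclusion}

For two stacks and one target per cycle, two local rules reduce retrieval
sequencing to the choice of an interleaving of three fixed chains. The
best interleaving can be found in cubic time, and the first rule alone
explains why the interval recurrence is exact.

The first rule holds for any number of stacks, but the second fails for
three. Take stacks of $4$, $7$, and $5$ bins, with targets at height $3$
in stack~1, at heights $0,1,2$ in stack~2, and at heights $3,4$ in
stack~3. The top target of stack~3 starts at its ceiling.
By~\eqref{eq:energy}, retrieving it first costs $3$, after which stack~2
costs at least $18$ and the other target of stack~3 at least $1$.
Retrieving stacks~1 and~2 from top to bottom and then stack~3 from bottom
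to top costs only $0+18+3=21$. We therefore leave open the three-stack
conjecture of \citet{gul2026} and the complexity of the problem for larger
numbers of stacks.

\begin{thebibliography}{9}

\bibitem[de~Melo~da~Silva et~al.(2018)]{demelo2018}
de Melo da Silva M, Erdo\u{g}an G, Battarra M, Strusevich V (2018)
The block retrieval problem.
\emph{European Journal of Operational Research} 265(3):931--950.

\bibitem[Fauv\'e and Neumann(2023)]{fauve2023}
Fauv\'e N, Neumann S (2023)
Storage and retrieval in fully automated grid-based storage systems.
\emph{Operations Research Proceedings 2022} (Springer).

\bibitem[Fliedner et~al.(2025)]{fliedner2025}
Fliedner M, Golak J, G\"ul Y, Neumann S (2025)
Order retrieval in compact storage systems. arXiv:2510.13268.

\bibitem[G\"ul(2026)]{gul2026}
G\"ul Y (2026)
Retrieval sequencing in a compact storage system with side access.
arXiv:2610.40169.

\bibitem[Knuth(1968)]{knuth1968}
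Knuth DE (1968)
\emph{The Art of Computer Programming, Vol.~1: Fundamental Algorithms}
(Addison-Wesley).

\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Subproblems as Storage Instances}\label{app:window}

The construction reverses the reduction to M2 of \citet{gul2026}.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Choose an integer $N>\max(\hi,c_k)$. Let stack~1 have $N-\lo$ bins, of
which the top $\hi-\lo$ are targets. Let stack~2 have $n(2)=N-c_j+1$ bins,
with target $x\in I$ at height $N-c_x$.

Given an order that retrieves stack~1 from top to bottom, let $\sigma$ be
the order it induces on $I$, and let $v_x-\lo$ be the number of stack-1
targets that precede $x$. This is a bijection onto the pairs $(\sigma,v)$
whose values lie in $[\lo,\hi]$ and are nondecreasing along $\sigma$. When
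the turn of $x$ comes, its height is $N-c_x-r_x$, and $N_1=N-v_x$. So $x$
is accessible exactly when $v_x\le c_x+r_x$, and the feasible orders
correspond to the solutions.

The stack-1 cycles lift nothing. If $x$ is the $i$th element of $\sigma$,
then $N_2=n(2)-i+1$ in its cycle, whose energy by~\eqref{eq:energy} is
\[
(m_1-v_x+2r_x)+\bigl(n(2)-N-m_1+2c_x-i\bigr).
\]
Summed over $I$, the first term gives the cost of the solution, and the
second gives a constant that does not depend on the order.
\end{proof}

\end{document}
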